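# Stacked Quantile Recalibration Amplifies Small Corruptions Exponentially in Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Test-time adaptation often corrects a frozen network by restoring the source statistics of its neurons. Test-time normalization (TTN) restores means and variances, while Adaptive Quantile Recalibration (AQR) restores entire marginal distributions. AQR is provably more accurate for one layer under neuron-wise monotone corruptions, but in practice it is applied at many successive layers. We determine how much such a stack can amplify an arbitrary small corruption. For wide random orthogonal networks of depth $L$ with Gaussian inputs, we construct a corruption of size $e^{-cL}$ after which the AQR output is almost as far from the clean representation as an independent sample. This rate is optimal up to the constant $c$. In contrast, TTN amplifies every corruption by a factor of at most $3L+2$, for all orthogonal weights.

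## 1. Introduction

Deep networks lose accuracy when their test inputs are corrupted. A cheap remedy is to measure the distribution of each pre-activation on the test data and map it back to its training distribution. TTN does this with an affine map [1, 2]. Mehrbod et al. [3] introduced AQR, which uses the monotone map between quantiles. They prove that one AQR layer exactly undoes any increasing distortion of individual neurons, whereas TTN undoes only affine ones.

That guarantee does not cover a stack, in which each layer fits its map to activations that earlier layers have already modified. Their ablation suggests that the difference matters: a vision transformer reaches 63.7% accuracy with AQR in the top half of its blocks, but 36.25% with AQR in all of them. We therefore ask: **how small can a corruption be if a stack of AQR layers is to destroy the representation?**

We use networks that are isometries before adaptation, so that all amplification is due to the adaptation. Our contributions are:

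- We show that in wide random orthogonal networks the answer is $e^{-\Theta(L)}$.
- We show that TTN amplifies errors at most linearly in depth, which separates the two methods exponentially.
- We give a reweighting construction that prescribes the marginals of all neurons in all layers at once, while barely moving any input.

## 2. Related Work

With orthogonal weights and a Gaussian source, stacked AQR is iterative Gaussianization [4, 5], a case of iterative distribution transfer [6]. Draxler et al. [7] and Thurin et al. [8] obtain convergence rates for such schemes on Gaussian inputs. These results concern the law of the output. Adaptation also requires each output to stay near its own clean sample, which convergence in law does not ensure.

Batch normalization can make gradients explode [9], although random orthogonal weights can prevent this [10]. The closest result is due to Soleymani et al. [11], who choose orthogonal weights for which a batch-normalized network has an exponentially large Lipschitz constant. Their witnesses are a rank-deficient batch and a nearly rank-deficient one. Our Theorem 2 shows that this cannot happen when the clean data are white. Our Theorem 1 shows that AQR is unstable even then, and for typical weights. Attacks on test-time statistics have also been demonstrated experimentally [12].

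The proofs borrow three ideas. These are the log-determinant potential for normalization layers [10], the contraction of Riesz energies under random maps [13], and the use of two independent samples to show that projections are Gaussian [14].

## 3. Methodology

**Setting.** The source input is $X\sim N(0,I_d)$. The network has orthogonal weights $W_1,\dots,W_L$ and the identity activation, which the analysis in [3] allows. Let $\theta_{k,1},\dots,\theta_{k,d}$ be the rows of $\Theta_k=W_k\cdots W_1$. We express every layer in input coordinates, so the clean representation is $X$ at every depth. For a random vector $U$, put $\|U\|=(\mathbb E|U|^2/d)^{1/2}$. We write $\gamma,\varphi,\Phi$ for the standard normal law, density and CDF.

**Corruption model.** A corruption is a random vector $Y$ with a density, jointly distributed with $X$. Its size is $\|Y-X\|$.

**Comparison of methods.** Both methods start from $Y_0=Y$ and compute

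$$Y_k=\sum_{i=1}^d T_{k,i}(\theta_{k,i}\cdot Y_{k-1})\,\theta_{k,i}.\tag{1}$$

Let $F,\mu,\sigma$ be the population CDF, mean and standard deviation of $\theta_{k,i}\cdot Y_{k-1}$. **AQR** uses $T_{k,i}=\Phi^{-1}\circ F$, and **TTN** uses $T_{k,i}(x)=(x-\mu)/\sigma$.

Each $Y_k$ again has a density. For AQR, this holds because a law with a density is absolutely continuous with respect to the product of its marginals, and (1) sends that product to $N(0,I_d)$.

**Main objective.** We study $\mathrm{MSE}=\|Y_L-X\|^2$. Without adaptation it equals $\|Y-X\|^2$. Returning an independent source sample gives $\mathrm{MSE}=2$.

## 4. Main Results

**Theorem 1 (Exponential Instability of AQR).** *There is an absolute constant $\alpha_0>0$, and for each $\eta\in(0,1)$ a constant $c_\eta>0$, with the following property. Fix $\alpha\in(0,\alpha_0)$, let $d$ be large in terms of $\alpha$ and $\eta$, and let $\alpha\log d\le L\le\alpha_0\log d$. If the weights are independent Haar orthogonal matrices, then with probability at least $1-e^{-\sqrt d}$ there is a corruption with*

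$$\|Y-X\|\le e^{-c_\eta L}\qquad\text{and}\qquad \mathrm{MSE}^{\mathrm{AQR}}\ge 2-\eta .$$

**Theorem 2 (Upper Bounds).** *For all $d$ and $L$, all orthogonal weights, and every corruption of size $\varepsilon$,*

$$\mathrm{MSE}^{\mathrm{AQR}}\le 4^L\varepsilon^2,\qquad \mathrm{MSE}^{\mathrm{TTN}}\le(3L+2)^2\varepsilon^2 .$$

The smallest corruption that causes an AQR error of $2-\eta$ therefore has size between $2^{-L}$ and $e^{-c_\eta L}$. On the corruption of Theorem 1, both TTN and the unadapted network have exponentially small error. The proofs are in Appendices A and B.

**Remark (mechanism).** If a neuron's test density has a ripple of wavelength about $\ell$, AQR removes it with a map that oscillates on that scale. Composing such maps in random bases separates nearby points. The possible corrupted versions of one input therefore spread out, and choosing among them lets the corruption create ripples of twice the wavelength in later layers. The difficulty is to make these later choices without disturbing the earlier ripples.

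## 5. Conclusion

The one-layer advantage of quantile matching over moment matching is reversed, exponentially, in the worst case over small corruptions of a deep stack. The result has limitations. It concerns population quantiles and linear activations, the corruption depends on the weights, and $c_\eta$ is small. We do not claim that this mechanism causes the ablation result of [3]. The exact exponential rate and the effect of a fixed percentile grid remain open.

## A. Upper Bounds for AQR and TTN

Let $\mathcal W$ be the quadratic Wasserstein distance on the line.

**Lemma 1 (Tracking).** *Let $Y_k$ be the AQR iterates. Let $Z_k$ follow (1) from any $Z_0$, with fixed strictly increasing $\Lambda$-Lipschitz maps in place of the $T_{k,i}$. Put $b_k^2=\frac1d\sum_i\mathcal W(\theta_{k,i}\cdot Z_k,\gamma)^2$. Then*

$$\|Y_k-Z_k\|\le2\Lambda\|Y_{k-1}-Z_{k-1}\|+b_k.$$

*Proof.* Consider one neuron, with AQR map $T$ and input $V$, and fixed map $t$ and input $U$. Since $T(V)\sim\gamma$ is comonotone with $t(V)$,

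$$\|T(V)-t(V)\|_2=\mathcal W(t(V),\gamma)\le\Lambda\|V-U\|_2+\mathcal W(t(U),\gamma).$$

Add $\|t(V)-t(U)\|_2\le\Lambda\|V-U\|_2$ and apply Minkowski's inequality over neurons. ∎

**Proof of Theorem 2.** For AQR, apply Lemma 1 with $Z_0=X$ and identity maps.

For TTN we may assume $\mathbb EY=0$, since centering does not change the output or increase $\varepsilon$. Let $\Sigma_k=\operatorname{Cov}Y_k$, and let $s_j^2$ be the eigenvalues of $\Sigma_0$. The triangle inequality in an eigenbasis gives $\sum_j(s_j-1)^2\le\varepsilon^2d$. Hence $r=\#\{j:s_j<1/2\}\le4\varepsilon^2d$. With eigenvalues in decreasing order, define

$$\Psi(\Sigma)=\sum_{j\le d-r}(\lambda_j-1-\log\lambda_j)+\sum_{j>d-r}\lambda_j\ \ge 0.$$

Each term of $\Psi(\Sigma_0)$ is at most $3(s_j-1)^2$, so $\Psi(\Sigma_0)\le3\varepsilon^2d$.

Let $\sigma_1\ge\dots\ge\sigma_d$ be the standard deviations used in layer $k$. In that layer's basis, $\Sigma_{k-1}=S\Sigma_kS$ with $S=\operatorname{diag}(\sigma_i)$ and $\operatorname{tr}\Sigma_k=d$. The product of the $d-r$ largest singular values is submultiplicative, so

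$$\Psi(\Sigma_{k-1})-\Psi(\Sigma_k)\ge\sum_{i}(\sigma_i^2-1)-\sum_{i\le d-r}\log\sigma_i^2\ge\sum_i(\sigma_i-1)^2-2r.$$

Since $\sum_i(\sigma_i-1)^2=d\|Y_k-Y_{k-1}\|^2$, summation gives $\sum_k\|Y_k-Y_{k-1}\|^2\le(8L+3)\varepsilon^2$. Thus $\|Y_L-X\|\le\varepsilon+\varepsilon\sqrt{L(8L+3)}\le(3L+2)\varepsilon$. ∎

## B. Analysis of the Instability of AQR

**Main Theoretical Goal.** We fix oscillating maps in advance and construct a corruption whose iterates $Z_k$ under these maps have two properties: every $b_k$ is tiny, and $Z_L$ is nearly uncorrelated with $X$. Lemma 1 then forces AQR to follow $Z_k$.

**Setting and Notation.** The constants $C,c>0$ and those in $O(\cdot)$ are absolute. The absolute constant $\alpha_0$ is small enough that every factor $C^L$ below is at most $d^{1/100}$. We fix large integers $R$ and $A$, depending only on $\eta$, and put

$$M=R^2,\qquad N=R^9,\qquad \delta=e^{-R^2/12}.$$

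We then let $d\to\infty$. A quantity is *negligible* if it is eventually below every negative power of $d$. Let $U_qf(x)=\mathbb Ef(qx+\sqrt{1-q^2}\,\xi)$ with $\xi\sim\gamma$. This operator multiplies the Hermite polynomial $H_j$ by $q^j$.

We use two published inequalities.

- **Gebelein's inequality** [15, Ch. 10]. Suppose $|e\cdot e'|\le\lambda$ for all unit vectors $e,e'$ of subspaces $E,E'$. If $f,f'$ are functions of the projections of a standard Gaussian vector on $E,E'$, then $|\operatorname{Cov}(f,f')|\le\lambda\|f\|_2\|f'\|_2$.
- **Concentration** [16, Thm. 5.17]. If $V$ is $\Lambda$-Lipschitz on $SO(d)^L$ for the Hilbert–Schmidt metric, then $\Pr(V\ge\mathbb EV+a)\le e^{-cda^2/\Lambda^2}$ under Haar measure.

**Proof Strategy and Key Lemmas.** Lemma 2 builds the oscillating maps, and Lemma 3 shows that they separate nearby points. We then construct the corruption. Lemma 4 shows that the construction stays regular, and Lemmas 5 and 6 give the two required properties.

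### B.1. Oscillating Maps

**Lemma 2 (Ripple Profile).** *Let $p$ be an integer, large in terms of $R$, and put $\omega=\sqrt{20p}$ and $\ell=1/\omega$. There are an even function $\psi$, an odd map $t=\mathrm{id}+u$, and even functions $\chi_q$, defined for $1-q^2\ge R^2\ell^2$, with the following properties.*

*(i) The measure $\pi=(1+\psi)\gamma$ is a probability measure of variance one, and $t$ sends it to $\gamma$. Moreover,*

$$|u|\le\ell,\qquad \tfrac34\le t'\le\tfrac43,\qquad |t''(x)|\le C(\omega+|x|),\qquad v:=\int u^2d\pi\ge c\ell^2,$$

$$|\psi(x)-\tfrac18\cos\omega x|+|t'(x)-1-\psi(x)|\le C\ell(1+|x|).$$

*(ii) The functions $\psi$ and $\chi_q$ are bounded by $1/4$ and are orthogonal in $L^2(\gamma)$ to all polynomials of degree below $2p$. The functions $\chi_q-\psi$, $U_q\psi$ and $\ell\,U_q(\chi_q')$ are bounded by $\delta^3$, and*

$$\|\chi_q-U_q\chi_q-\psi\|_{L^2(\gamma)}\le e^{-p^2}.$$

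*Proof.* Let $\lambda_j$ be the Lagrange coefficients that evaluate a polynomial of degree below $p$ at $\omega^2$ from its values at $j=0,\dots,p-1$. Then $\sum|\lambda_j|\le(40p)^{p-1}/(p-1)!\le(40e)^p$. Define

$$\psi(x)=\tfrac18\Big[\cos\omega x-\sum_{j<p}\lambda_je^{(j-\omega^2)/2}\cos(\sqrt j\,x)\Big].$$

The coefficients in the sum have total absolute value at most $e^{-4p}$, so $|\psi|\le1/7$. Orthogonality follows from $\int\cos(ax)H_{2m}\,d\gamma=(-a^2)^me^{-a^2/2}$.

Let $t=\Phi^{-1}\circ F_\pi$, and take $x\ge0$. The Gaussian upper tails at $t(x)$ and $x$ have ratio in $[6/7,8/7]$. The function $\varphi\circ\Phi^{-1}$ is increasing and concave on $[0,1/2]$ and vanishes at $0$. Hence $\varphi(y)/\varphi(x)\in[6/7,8/7]$ for all $y$ between $x$ and $t(x)$. Integration by parts gives $|\int_x^\infty\psi\varphi|\le\ell\varphi(x)/2$, so $|u|\le\ell$. The derivative bounds follow from

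$$t'=(1+\psi)\varphi(x)/\varphi(t)=(1+\psi)e^{xu+u^2/2}.$$

Also, $\omega\sqrt v\ge\int(\cos\omega x-\cos\omega t(x))\,d\pi=\int\psi\cos\omega x\,d\gamma\to1/16$.

Put $\chi_q=\sum_{j=0}^{p^2-1}U_{q^j}\psi$. We have $U_q\cos(a\,\cdot)=e^{-(1-q^2)a^2/2}\cos(qa\,\cdot)$, and likewise for sines. Moreover $1-q^{2j}\ge\frac12\min(1,jR^2\ell^2)$. Thus the functions $U_{q^j}\psi$ with $1\le j\le p^2$ are cosine sums with frequencies at most $\omega$, and their coefficients together have absolute sum at most

$$\sum_{j=1}^{p^2}\big(\tfrac18e^{-jR^2/4}+2e^{-4p}\big)\le\delta^3.$$

This gives the uniform bounds in (ii). Finally, $\chi_q-U_q\chi_q-\psi=-U_{q^{p^2}}\psi$ has norm at most $|q|^{2p^3}\le e^{-p^2}$. ∎

Let $\mathbf t:\mathbb R^d\to\mathbb R^d$ apply $t$ to the first $\lfloor d/2\rfloor$ coordinates, called *active*, and fix the rest. Let $J$ be its Jacobian determinant. Put $\beta=c_1/M^2$ and $s=(1-\beta)d$, where $c_1\le1/10$ is a small absolute constant.

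**Lemma 3 (Energy Contraction).** *Let $p$ and $d$ be large in terms of $R$, with $\omega\le\sqrt d$. Suppose $|z|^2/d\in[1/2,2]$ and $0<|z-y|\le M\ell\sqrt d$. For Haar $W$,*

$$\mathbb E\,\frac{J(Wz)J(Wy)}{|\mathbf t(Wz)-\mathbf t(Wy)|^{s}}\le\frac{e^{-cd/M^4}}{|z-y|^{s}}.$$

*Proof.* **Step 1: Product bound.** Let $r=|z-y|/\sqrt d$, and let $\varphi_\rho$ be the $N(0,\rho)$ density. For real $a,h$, put $\tilde h=(t(a+rh)-t(a))/r$ and

$$F_\rho(a,h)=t'(a)\,t'(a+rh)\,\frac{\varphi_\rho(\tilde h)}{\varphi(h)}\,e^{\beta(\tilde h^2-h^2)/2}.$$

For inactive coordinates, use the identity in place of $t$. Let $a_i=(Wz)_i$ and $h_i=(W(y-z))_i/r$. Then $\sum h_i^2=d$ and $\sum\tilde h_i^2=\rho_0d$ with $\rho_0\in[1/2,2]$. We must bound the mean of $J(Wz)J(Wy)\rho_0^{-s/2}$.

Since $\rho_0^{\beta d/2}\le e^{\beta d(\rho_0-1)/2}$, this quantity is at most $C\prod_iF_\rho(a_i,h_i)$ whenever $|\rho-\rho_0|\le1/d$. It suffices to bound the mean of the product for each $\rho$ in a grid of $O(d)$ points of $[1/2,2]$.

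**Step 2: Independent coordinates.** A standard Gaussian $d\times2$ matrix equals $\sqrt d\,VH$, where $V$ is a uniform orthonormal frame and $dH^2$ is an independent Wishart matrix. The Wishart density gives $\Pr(\|H-I\|_{\rm op}\le d^{-3})\ge d^{-C}$. The array $(a_i,h_i)$ has the law of $\sqrt d\,VB$ for a bounded $2\times2$ matrix $B$. On the event just described, its entries are within $Cd^{-5/2}$ of those of $\sqrt d\,VHB$.

For $|a|,|h|\le C\sqrt d$ we have $|\nabla\log F_\rho|\le C\sqrt d(1+h^2)$, so this replacement changes the product by a bounded factor. At the cost of a factor $d^C$, we may therefore take the pairs $(a_i,h_i)$ to be i.i.d. centered Gaussian, with $\operatorname{Var}h=1$ and $\operatorname{Var}a\in[1/2,2]$. Inactive factors then have mean one.

**Step 3: One active coordinate.** Put $\nu=\omega r\le M$ and $\bar t(\phi)=\phi+\frac18\sin\phi$. As $p\to\infty$, we have $t'(x)-\bar t'(\omega x)\to0$ locally uniformly. Characteristic functions show that $(\omega a\bmod2\pi,\,h)$ tends in law to $(\phi,h)$, with $\phi$ uniform and independent of $h$, whatever the correlation of $a$ and $h$. Also, $F_\rho\le Ce^{2h^2/5}$.

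So, with a uniform $o(1)$ error in $\mathbb EF_\rho$, we may replace $t'(a)$, $t'(a+rh)$ and $\tilde h$ by

$$\bar t'(\phi),\qquad\bar t'(\phi+\nu h),\qquad(\bar t(\phi+\nu h)-\bar t(\phi))/\nu .$$

Uniformity holds because these extend continuously to $\nu=0$.

The map $(\phi,h)\mapsto(\bar t(\phi),\tilde h)$ has Jacobian $\bar t'(\phi)\bar t'(\phi+\nu h)$. The mean therefore becomes $\mathbb E^*e^{\beta(\tilde h^2-h^2)/2}$, where under $\mathbb E^*$ the angle $\bar t(\phi)$ is uniform and independent of $\tilde h\sim N(0,\rho)$.

Since $\bar t^{-1}-\mathrm{id}$ is periodic, $\mathbb E^*[h\mid\tilde h]=\tilde h$. The density of $(\phi,h)$ under $\mathbb E^*$ is bounded below on $|h|\le1$. Hence

$$\mathbb E^*(h^2-\tilde h^2)=\mathbb E^*(h-\tilde h)^2\ge c\int_{-1}^1\frac{1-\cos\nu h}{\nu^2}\,dh\ge\frac c{M^2}.$$

Thus $\mathbb EF_\rho\le1-c\beta/M^2+C\beta^2+o(1)\le1-c/M^4$ for small $c_1$. Multiplying the $\lfloor d/2\rfloor$ active factors proves the lemma. ∎

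### B.2. Constructing the Corruption

**Scales.** Divide the layers into consecutive blocks of $N$, the last possibly shorter. In block $j=0,1,\dots$ use Lemma 2 with

$$p=4^{\max(\lfloor L/2N\rfloor-j,\,0)}\,\lceil L/A\rceil .$$

So $\ell$ doubles after each of the first $\lfloor L/2N\rfloor$ blocks, and is then constant for at least $L/2$ layers. Throughout, $2^{-L}\le\ell\le\sqrt{A/L}$. Let $\varepsilon_0$ be $N$ times the first value of $\ell$. Then $2\varepsilon_0\le e^{-L/3N}$.

**Particles and clouds.** Start from the law of $(X,Y)$ with

$$Y=\sqrt{1-\varepsilon_0^2}\,X+\varepsilon_0B,$$

where $B$ is independent of $X$ and uniform in the ball of radius $\sqrt d$. A *particle* is a value of $(X,Y)$. It has a position, initially $Y$, and we denote it by its current position $z$. Particles are partitioned into *clouds*, initially by the value of $X$. We write $m$ for the current conditional law on a cloud. The bases $\Theta_k$ are independent and Haar, and we reveal them one active neuron at a time.

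**One step.** Let $P$ be the projection orthogonal to the directions already revealed in the current layer, and let $n\ge d/2$ be its rank. Draw $g\sim N(0,P)$ and set $\theta=g/|g|$. Define

$$e_z=\frac{Pz}{|Pz|},\qquad\xi_z=g\cdot e_z,\qquad x_z=\theta\cdot z,\qquad q(z,y)=e_z\cdot e_y.$$

Two members $z,y$ of a cloud are *far* if $q=q(z,y)$ satisfies $1-q^2\ge R^2\ell^2$, and *near* otherwise. Put

$$w_{zy}=1+\mathbf 1_{\rm far}\,\big(\chi_q(\xi_z)-\chi_q(\xi_y)\big),\qquad w(z)=\int w_{zy}\,m(dy).$$

Multiply the measure on particles by $w$, and move each $z$ to $z+u(x_z)\theta$. After $\lfloor d/2\rfloor$ steps, complete the basis uniformly, without reweighting.

**Splitting.** Each cloud starts a block inside a ball of radius $N\ell\sqrt d$. A layer moves particles by at most $\ell\sqrt d$, so the cloud stays inside a ball of twice that radius. At the end of the block, cover this ball by at most $5^d$ balls of radius $N\ell\sqrt d$. Split the cloud into corresponding cells, which become the new clouds.

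**Properties of the weights.** Write $\mathbb E_g$ for the Gaussian mean over the next $g$. Antisymmetry and Lemma 2 give:

- **(W1)** $1/2\le w\le3/2$ and $\int w\,dm=1$.
- **(W2)** $w-1$ is orthogonal to all polynomials in $g$ of degree below $2p$. In particular, $\mathbb E_gw=1$.
- **(W3)** For far pairs, $\mathbb E_g[w_{zy}\mid\xi_z]=1+\psi(\xi_z)$, up to a negligible $L^2$ error.

By (W1), the law of $X$ never changes and $Y$ keeps a density. The final measure is therefore a corruption of size at most $2\varepsilon_0$. Let $Z_k$ be the position after layer $k$. These are iterates as in Lemma 1, with $Z_0=Y$ and $\Lambda=4/3$.

Let $\mathbb P$ be the law obtained by drawing the directions and then a particle from the current measure. By (W2), later steps do not change the law of the history up to a given time. Given that history, the next $g$ has density $w(z)$ with respect to $N(0,P)$.

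Put $\langle z,z'\rangle=z\cdot z'/d$ and $\langle z,z'\rangle_P=z\cdot Pz'/n$. These agree at the start of a layer, and one step changes them by

$$\Delta\langle z,z'\rangle=\frac{t(x_z)t(x_{z'})-x_zx_{z'}}d,\qquad\Delta\langle z,z'\rangle_P=\frac{\langle z,z'\rangle_P-x_zx_{z'}}{n-1}.\tag{2}$$

### B.3. Regularity of the Clouds

The following bookkeeping does not affect the construction. A particle in an unspoiled cloud is permanently *marked* when one of these events occurs.

- **(a)** Before a step, or after the last step of a layer, $|\langle z,z\rangle_P-1|>d^{-1/3}$.
- **(b)** Before a step, once (a) has been checked, the unmarked particles near it have $m$-mass above $1/d$.
- **(c)** The sum of $|w(z)-t'(x_z)|$ over a completed layer exceeds $\delta d$.
- **(d)** At a split, its cell has $m$-mass below $6^{-d}$.

Just before $g$ is drawn, a cloud becomes *spoiled* if its marked members have mass above $1/d$. Its descendants remain spoiled. A particle is *good* if it is unmarked and its cloud is unspoiled.

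If $z$ is good at a step, its near particles have $m$-mass at most $2/d$, and near pairs have $m\otimes m$-mass at most $3/d$. Also, $x_z=\xi_z|Pz|/|g|$ gives

$$\mathbb E_g|x_z-\xi_z|^4\le Cd^{-4/3}.\tag{3}$$

**Lemma 4 (Regularity).** *Under $\mathbb P$, the particle is good at all times, except with negligible probability.*

*Proof.* By Markov's inequality at each step, the probability of spoiling is at most $d^2L$ times that of being marked. We treat the four kinds of mark in turn. A mark of type (d) has probability at most $(5/6)^d$ per split.

**Type (c).** For a good particle,

$$w(z)-1-\psi(\xi_z)=-\int\psi(\xi_y)\,m(dy)+O(\delta^3+1/d).$$

The integral has second moment at most $\delta^3+3/d$, by the bound on $U_q\psi$. Lemma 2(i) and (3) give $\mathbb E_g|1+\psi(\xi_z)-t'(x_z)|\le C(\ell+\omega d^{-1/3})=o(1)$. So each summand in (c) is bounded and has conditional mean at most $C\delta^{3/2}+o(1)\le\delta$. There are at most $d/2$ summands, and Azuma's inequality applies.

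**Type (a).** Stop the process when the particle ceases to be good. Until then, (W2) and (W3) give

$$\mathbb E_g[wx_z^2]=\langle z,z\rangle_P+O(d^{-1/2}),\qquad\mathbb E_g[w\,t(x_z)^2]=1+O\big(|\langle z,z\rangle_P-1|+d^{-1/2}\big).$$

The increments (2) with $z'=z$ have size of order $1/d$ in every fixed $L^j$. By Burkholder's inequality, their martingale parts stay below $d^{-2/5}$, except with negligible probability. The same bound holds for the initial value of $|\langle z,z\rangle-1|$.

On this event, if $|\langle z,z\rangle-1|=a$ at the start of a layer, then $|\langle z,z\rangle_P-1|\le a+Cd^{-2/5}$ during it. At its end, $|\langle z,z\rangle-1|\le C(a+d^{-2/5})$. All these errors therefore stay below $C^Ld^{-2/5}<d^{-1/3}$.

**Type (b).** Between layers, draw $z$ under $\mathbb P$ and draw $y$ independently from its cloud. Define

$$\mathcal E=\mathbb E\Big[\mathbf 1_{z,y\text{ good}}\big(\ell\sqrt d/|z-y|\big)^s\Big].$$

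Initially $\mathcal E\le N^{-s}/\beta$. A layer multiplies the pair measure by the product of $w(z)w(y)$ over its steps. For pairs that remain good, (c) bounds this product by $e^{3\delta d}J(\Theta_kz)J(\Theta_ky)$, evaluated at the starting positions.

Apply Lemma 3 to pairs that start within distance $M\ell\sqrt d$. The other pairs have total mass at most one and end at distance at least $\frac34M\ell\sqrt d$. Hence

$$\mathcal E_{\rm after}\le e^{(3\delta-c/M^4)d}\,\mathcal E_{\rm before}+(2/M)^s.$$

For large $R$, the coefficients over a block multiply to at most $24^{-d}$. A split multiplies $\mathcal E$ by at most $6^d$, by (d), and doubling $\ell$ multiplies it by at most $2^d$. Since $s\ge d/2$, it follows that $\mathcal E\le(C/M)^s$ at the start of every layer.

Now let $z,y$ be a near pair in an unspoiled cloud, both unmarked after check (a). The cloud has diameter $o(\sqrt d)$, so $q>0$ and $|e_z-e_y|\le\sqrt2R\ell$. By (a), $|P(z-y)|\le2R\ell\sqrt d$. The vector $P(z-y)$ is unchanged if we use the positions at the start of the layer.

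For a uniform projection of rank at least $d/2$, the beta integral gives $\mathbb E(|h|/|Ph|)^{d/4}\le C^d$. The pair weights accumulated in the layer are at most $(3/2)^d$. By Markov's and Jensen's inequalities, such pairs have probability at most

$$C^dR^{d/4}\,\mathcal E^{d/4s}\le(C/R)^{d/4}.$$

A mark of type (b) thus has probability at most $d(C/R)^{d/4}$ per step, which is negligible for large $R$. ∎

Since $|z|\le|X|+CL\sqrt d$, particles that are not good contribute negligibly to all expectations below.

### B.4. Marginals and Correlation

**Lemma 5 (Gaussian Marginals).** *For the final corruption, $\mathbb Eb_k^2\le C^Ld^{-1/12}$ for every $k$, where the mean is over the network.*

*Proof.* Let $\mathbb Q$ be the law obtained by drawing the directions and then two independent particles $z,z'$ from the current measure. Each has law $\mathbb P$. By (W1), an event determined by the revealed directions and the two clouds keeps its probability at later times.

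Put $\tau=L^{-1/4}$. Let $G$ be the event that, before every step so far, $|q(y,y')|\le\tau$ for almost all members $y,y'$ of the two clouds. On $G$, Lemma 2(ii) gives

$$|\mathbb E_g[w(z)w(z')]-1|\le\tau^{2p}.\tag{4}$$

This is negligible, since $p\ge(\alpha/A)\log d$.

**Step 1: A covariance bound.** Draw $y,y'$ from the clouds of $z,z'$. Let $\bar q$ be the sum of the four values of $|q|$ between $\{z,y\}$ and $\{z',y'\}$. We claim that for $f\in\{\mathrm{id},t\}$,

$$\big|\mathbb E_g[w_{zy}f(\xi_z)\,w_{z'y'}f(\xi_{z'})]\big|\le C\bar q.\tag{5}$$

Both factors are odd in $g$, so they have mean zero. For a far pair, put $\sigma=\sqrt{1-q^2}\ge\ell$ and write

$$w_{zy}f(\xi_z)=(1+\chi_q(\xi_z))f(\xi_z)-q\xi_y\chi_q(\xi_y)-\chi_q(\xi_y)\big(f(\xi_z)-q\xi_y\big).$$

The first two terms have bounded norm and depend on one direction each. The third has norm at most $\sigma$ and depends on the span of $e_z,e_y$, whose unit vectors have coefficients at most $1/\sigma$. For a near pair, only a term of the first kind occurs. Gebelein's inequality, applied term by term, gives (5).

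**Step 2: Independent particles stay almost orthogonal.** Define

$$D=\mathbb E_{\mathbb Q}\big[(\langle z,z'\rangle^2+\langle z,z'\rangle_P^2)\mathbf 1_G\big]+\tfrac14\tau^2\,\mathbb Q(G^c).$$

Initially $D\le C/d$. If $z,z'$ are good, each of the four values of $|q|$ is at most twice the corresponding $|\langle\cdot,\cdot\rangle_P|$. Each of the four pairs has the same joint law with $G$ as $(z,z')$. Hence $\mathbb E[\bar q^2\mathbf 1_G\mathbf 1_{z,z'\text{ good}}]\le CD$.

Expand the squares using (2), and apply (3), (4) and (5). One step replaces $D$ by at most

$$D+\frac Cd\sqrt D\,\big(\sqrt D+d^{-1/3}\big)+\frac C{d^2}\le\Big(1+\frac Cd\Big)D+Cd^{-5/3}.$$

Starting a new layer at most doubles $D$. If $G$ first fails while both particles are good, then $|\langle z,z'\rangle_P|\ge\tau/2$, because cloud diameters are $o(\tau\sqrt d)$. So updating $G$ increases $D$ only negligibly. Therefore $D\le C^Ld^{-2/3}$ at all times.

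**Step 3: Distribution functions.** Fix an active neuron and $a\in\mathbb R$. Let $f=\mathbf 1\{t(\xi_z)\le a\}-\Phi(a)$, evaluated at that neuron's step, and define $f'$ likewise for $z'$.

For a good particle, (W3) gives $|\mathbb E_g[wf]|\le C/d$. Gebelein's inequality bounds the covariance of $w_{zy}f$ and $w_{z'y'}f'$ by $C\omega^2\bar q$. Just after this step, therefore,

$$|\mathbb E_{\mathbb Q}[ff'\mathbf 1_G]|\le C^Ld^{-1/3}.$$

By (4), each later step changes this expectation by a negligible amount, plus at most the probability that $G$ first fails then. These probabilities sum to at most $4D/\tau^2$, with $D$ evaluated at the end.

Let $F$ be the CDF of $t(\xi_z)$ under the final measure. The final value of $\mathbb E_{\mathbb Q}[ff']$ is $\mathbb E(F(a)-\Phi(a))^2$, so this is at most $C^Ld^{-1/3}$. Since $w\le3/2$, we also have $\mathbb E|F(a)-\Phi(a)|\le Ce^{-ca^2}$.

Applying $(x-y)^2\le4|\int_x^y|a|\,da|$ to the monotone coupling gives $\mathcal W(F,\gamma)^2\le4\int|a|\,|F(a)-\Phi(a)|\,da$. The geometric mean of our two bounds now yields $\mathbb E\,\mathcal W(F,\gamma)^2\le C^Ld^{-1/12}$. By (3), the same bound holds for the actual coordinate $t(x_z)$.

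Given the active directions of its layer, each inactive direction can also be written as $g/|g|$ with $g\sim N(0,P)$. The same argument applies to it with $w=1$ and $t=\mathrm{id}$. ∎

**Lemma 6 (Loss of Correlation).** *Let $\kappa_k=\mathbb E_{\mathbb P}\langle X,Z_k\rangle$. Then $|\kappa_L|\le Ce^{-cA}+CN^2\delta^3+o(1)$.*

*Proof.* Consider a step of layer $k$. Put $\xi_X=g\cdot X/\sqrt n$, so that $\theta\cdot X=\xi_X\sqrt n/|g|$, and put $c_z=X\cdot e_z/\sqrt n$. For good particles, $c_z=\langle X,z\rangle_P(1+O(d^{-1/3}))$.

By (W2), $\mathbb E_g[w\xi_X\xi_z]=c_z$. The second identity in (2) also holds for the fixed vector $X$, so a step changes $\mathbb E\langle X,z\rangle_P$ by $O(d^{-4/3})$. Thus $\mathbb Ec_z=\kappa_{k-1}+O(d^{-1/3})$ throughout the layer.

With $y$ drawn from the cloud of $z$, the step changes $\mathbb E\langle X,z\rangle$ by

$$d^{-1}\,\mathbb E\,\mathbb E_g[\xi_Xw_{zy}u(\xi_z)]+O(d^{-4/3}).$$

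Within this error we may restrict to far pairs of good particles. The pair $(z,y)$ is exchangeable and shares $X$, so we may replace $w_{zy}u(\xi_z)$ by its symmetrization in $z,y$. A symmetric function of $(\xi_z,\xi_y)$ is uncorrelated with $\xi_z-\xi_y$. Gaussian regression therefore lets us replace $\xi_X$ by $\frac{c_z+c_y}{2(1+q)}(\xi_z+\xi_y)$. The inner mean becomes $\frac12(c_z+c_y)K(q)$, where

$$K(q)=\frac{\mathbb E_g[(\xi_z+\xi_y)w_{zy}u(\xi_z)]}{1+q}=\mathbb E_g[\xi_zw_{zy}u(\xi_z)]-(1-q)\,\mathbb E_g[\chi_q'(\xi_y)u(\xi_z)].$$

The last equality is Gaussian integration by parts in $\xi_y-q\xi_z$.

By (W3), the first term differs negligibly from $\int xu\,d\pi$. This integral equals $-v/2$, because $\int t^2d\pi=\int x^2d\pi$. By Lemma 2, the second term is at most $(1-q)\delta^3\le CN^2\ell^2\delta^3$ in absolute value. Summing over the layer gives

$$\kappa_k=\Big(1-\frac{\lfloor d/2\rfloor}{2d}\,v\Big)\kappa_{k-1}+O(N^2\delta^3\ell^2+d^{-1/3}).$$

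For the last $L/2$ or more layers, $\ell$ is constant, $\ell^2\ge A/(40L)$ and $v\ge c\ell^2$. Lemma 4 gives $|\kappa_k|\le2$ when these layers begin. Iterating proves the claim. ∎

### B.5. Proof of Main Theorem

**Step 1: Mean bound.** Put $c_\eta=1/(3N)$. For any bases $\Theta$ and any corruption $Y$, let $Z_k$ be the iterates of our fixed maps from $Z_0=Y$. Define

$$V(\Theta)=\inf_{\|Y-X\|\le e^{-c_\eta L}}\Big(\mathbb E\langle X,Z_L\rangle+3^L\sum_{k}b_k\Big),$$

where the expectation is over $(X,Y)$ only. Since $N^2\delta^3\to0$ as $R\to\infty$, we can choose $A$ and $R$ so that Lemma 6 gives $|\kappa_L|\le\eta/8$. Using the constructed corruption and Lemma 5,

$$\mathbb EV\le\eta/8+C^Ld^{-1/24}\le\eta/4 .$$

**Step 2: Concentration.** The fixed maps vanish at zero and are $4/3$-Lipschitz. For each admissible corruption, the expression defining $V$ is therefore $C^L$-Lipschitz in $\Theta$, and so is the infimum. The maps are odd, so changing the sign of a row does not affect $V$, and we may work on $SO(d)^L$. Concentration gives

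$$\Pr(V\ge\eta/2)\le\exp(-c\eta^2d/C^L)\le e^{-\sqrt d}.$$

**Step 3: Error of AQR.** Suppose $V<\eta/2$, and choose a corruption that witnesses this inequality. Lemma 1 gives $\|Y_L-Z_L\|\le3^L\sum_kb_k$, so $\mathbb E\langle X,Y_L\rangle<\eta/2$. Every coordinate of $Y_L$ in the last basis is standard normal, so $\|Y_L\|=1$. Hence

$$\mathrm{MSE}^{\mathrm{AQR}}=2-2\,\mathbb E\langle X,Y_L\rangle>2-\eta .\qquad∎$$
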